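\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vt}{\vartheta}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{A Sub-Logarithmic Count Threshold for Recovering Typical Factor Spaces in Tree-Embedded Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

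\begin{abstract}
Tree-embedded factor models summarize categorical distributions observed at many locations by a few factors.
Each location brings its own unknown loadings, so it is not evident that many locations can compensate for small local counts.
We determine how many counts are needed to recover the space spanned by the factors.
We consider a fixed tree with $N+1$ categories, a known number $K<N$ of bounded factors, and $M$ locations with $n$ counts each, whose bounded loadings are drawn independently from an unknown nondegenerate distribution.
For all large $M$ and $n$, outside a set of factor spaces of arbitrarily small volume that depends on $M$ and $n$, we prove upper and lower bounds on the estimation error that match up to constants, including constants in the exponents.
The rate $(Mn)^{-1/2}$ available with known loadings is attainable if and only if $n$ is at least of order $(\log M/\log\log M)^{2K/(N+K)}$.
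When $n$ is of larger order, we construct an asymptotically normal estimator with no asymptotic bias and with the inverse profile information as its covariance.
Any polynomial rate in $M$ requires $n$ of order at least $(\log M/\log\log M)^{K/N}$, and this order suffices for the rate $M^{-1/2+o(1)}$.
The exceptional set cannot be removed: over all factor spaces, both thresholds become $\log M$.
Finally, when $n$ is at most polylogarithmic in $M$, a Dirichlet process prior on the loading distribution attains our upper bound up to logarithmic factors.
\end{abstract}

\section{Introduction}

Grouped data in social science often consist of many small samples.
A population study, for example, records the age and gender composition of a collection of areas, and refining the spatial mesh increases the number $M$ of areas while reducing the number $n$ of people counted in each.
\citet{awaya} proposed to analyze such data by mapping each distribution to its log-odds along a binary tree \citep{wang} and placing a factor model on the resulting vectors.
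What is reported and interpreted in such an analysis is the small set of factors shared by the locations.
The theory in \citet{awaya} establishes posterior consistency for the local distributions when $M$ is fixed and $n$ grows, a regime in which every location could also be estimated on its own.
It leaves open whether the factors can be learned from many locations, none of which is observed accurately.

The obstacle is the incidental parameter problem of \citet{neyman}.
The loadings of a location are informed by only $n$ observations, and in a nonlinear model their estimation errors create a bias that does not average out.
A parametric distribution for the loadings removes the problem if it is correct.
Without such an assumption, one has a mixture model with an unknown mixing distribution \citep{kiefer}.

Two remedies have been studied extensively.
In some models the local parameters can be eliminated exactly, by conditioning \citep{andersen} or by functional differencing \citep{bonhomme12}, although in others the common parameters are not identified at fixed $n$ \citep{chamberlain}.
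Alternatively, the bias can be corrected to a finite order in $1/n$ \citep{li,hahn,dhaene}.
The most general result of this kind that we know is due to \citet{bjw}, whose orthogonalization of order $q$ gives valid inference when $M=o(n^q)$.
For average effects, identified sets and biases that decrease exponentially in $n$ are available \citep{chernozhukov,beyhum}, which points to $n\asymp\log M$ as a natural limit for bias correction.
The theory of generalized factor models \citep{chen,huang} instead lets the number of observed coordinates diverge.

We show that, for most factor spaces, the limit lies below $\log M$, and we locate it.
Suppose that the number $N+1$ of categories and the number $K<N$ of factors are fixed and known, that the log-odds are bounded, and that the loadings are independent with an unknown nondegenerate distribution.
Outside a set of factor spaces of arbitrarily small volume, there are two thresholds,
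\begin{equation}\label{eq:thresholds}
n_*=\left(\frac{\log M}{\log\log M}\right)^{2K/(N+K)},
\qquad
n_{**}=\left(\frac{\log M}{\log\log M}\right)^{K/N}.
\end{equation}
The factor space can be estimated at the rate $(Mn)^{-1/2}$ if and only if $n$ is at least of order $n_*$.
Between the thresholds the error is inflated by a diverging factor, whose logarithm we determine up to constants.
Below the order $n_{**}$, no polynomial rate in $M$ is possible.
For the sixteen categories and four factors in the application of \citet{awaya}, the two exponents are $8/19$ and $4/15$.
They do not depend on the shape of the tree.

These thresholds have an arithmetic origin, because counts are integers while a typical factor space is irrational.
For $K=1$, the second threshold has an analytic counterpart in the work of \citet{coman} and \citet{kadyrov}, who found the growth order $n^N\log n$ in polynomial inequalities on Diophantine exponential curves.
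Such inequalities bear on identification.
The first threshold also involves the sampling fluctuations of the counts, and to our knowledge it has no counterpart in that literature.
Our proofs use sampling and interpolation on projected lattices, a theme of the theory of quasicrystals \citep{matei}, together with norming sets \citep{jetter} and fast decreasing polynomials \citep{ivanov}.

Section~\ref{sec:model} describes the model and explains informally where the thresholds come from.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope.
All proofs are in Appendix~\ref{app}.

\section{Tree-Embedded Factor Models with Unknown Loading Distributions}
\label{sec:model}

\subsection{Logistic-tree representation of grouped data}

Let $T$ be a binary partition tree on $N+1$ categories.
Each of its $N$ internal nodes $A$ has two children $A_l$ and $A_r$.
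For a distribution $P$ with positive masses, put
\[
\theta(A)=P(A_l\mid A),\qquad \psi(A)=\logit\theta(A).
\]
The map $\mathcal E_T:P\mapsto\psi$ is a bijection onto $\R^N$.
The Fisher information for $\psi$ in one draw from $P$ is
\[
\cI(\psi)=\diag\{P(A)\theta(A)(1-\theta(A))\}.
\]
At each location $i=1,\dots,M$, we observe the counts of $n$ independent draws from $P_i=\mathcal E_T^{-1}(\psi_i)$.
Estimators may be randomized, so by ordering the draws at random we may treat the draws themselves as observed.

\subsection{Factor models and the parameter of interest}

In the model of \citet{awaya} with $K$ factors, $\psi_i=\mu+H\lambda_i$.
The columns of the $N\times K$ matrix $H$ are the factors, and $\lambda_i\in\R^K$ contains the loadings.
When the loading distribution is unrestricted, only the affine \emph{factor space} $\mu+H\R^K$ has a meaning.
We parametrize it in the usual way, by choosing $K$ anchor nodes.
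Let $1\le K<N$ and $D=N-K$, and write vectors in $\R^N$ as $\psi=(\psi',\psi'')\in\R^K\times\R^D$.
The model is
\begin{equation}\label{eq:model}
\psi_i=\mu+H\lambda_i,\qquad
\mu=\begin{bmatrix}0\\ a\end{bmatrix},\qquad
H=\begin{bmatrix}I_K\\ B\end{bmatrix},\qquad
\lambda_i\overset{\mathrm{iid}}{\sim}G .
\end{equation}
The parameter of interest is the $D\times(K+1)$ matrix $\vt=(a,B)$.
We regard $(1,\lambda)$ as a column vector, so that $\psi_i''=\vt(1,\lambda_i)$.
The distribution of the counts at one location is denoted by $f_{\vt,G}$.

\subsection{Near ties of the sufficient statistic}

For $m\in\Z^N$, define
\[
u(m)=H^\top m=m'+B^\top m''\in\R^K .
\]
The rest of this subsection is informal and is not used in the proofs.

Suppose that each node had its own binomial count with $n$ trials, and collect these counts in $y\in\Z^N$.
Then $u(y)$ would be sufficient for $\lambda$.
If $B$ is rational with small denominators, different count vectors share a value of $u$, and conditioning on $u$ removes $\lambda$.
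For almost every $B$, however, $u$ is injective and conditioning leaves nothing.

What remains are near ties.
Counts fluctuate by about $\sqrt n$, and the corresponding values of $u$ lie about $n^{-D/(2K)}$ apart.
A change of $G$ can separately reweight values of $u$ that lie $1/s$ apart, but only by relative amounts of about $\exp(-ns\log n)$.
With $M$ locations, the reweightings that matter are of order $M^{-1/2}$.
Near ties therefore act as exact ties as long as $\log M\lesssim n^{1+D/(2K)}\log n$, that is, as long as $n\gtrsim n_*$.
For smaller $n$ one needs closer ties, and these occur only between rare count vectors.

\section{Theoretical properties of factor recovery}
\label{sec:theory}

We first state two propositions that make the preceding description precise, and combine them into the main theorem.
We then turn to asymptotic normality, the exceptional factor spaces, and posterior contraction.

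\subsection{Assumptions on the loadings and the factor space}

We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $\|F\|_p=(E|F|^p)^{1/p}$.

\begin{assumption}\label{ass}
The tree $T$ and the number $K$ are fixed and known, and the data follow Eq~\eqref{eq:model}.
For fixed $b\ge1$ and $0<\kappa\le1/6$, the parameter $\vt$ belongs to $\Theta=[-b,b]^{D\times(K+1)}$, and $G$ belongs to the class $\cG$ of distributions on $\cX=[-b,b]^K$ with covariance matrix at least $\kappa I_K$.
\end{assumption}

This assumption is in force throughout.
Let $G_0$ be the uniform distribution on $[-1,1]^K$ and $g_0$ its density.
Every probability density on $[-1,1]^K$ that is at least $g_0/2$ defines a member of $\cG$.

Fix any $\gamma>0$ with $3^{N+1}\gamma^K<1$.
We call $B$ \emph{regular at scale} $\omega\ge1$ if
\begin{equation}\label{eq:regular}
|u(m)|\ge\gamma\,\omega^{-D/K}\qquad\text{for all nonzero }m\in\Z^N\text{ with }|m''|\le\omega .
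\end{equation}
Let $\Theta(\omega)$ be the set of $\vt\in\Theta$ for which this holds.
For every $\omega$, it contains all but a fraction $3^N\gamma^K$ of the volume of $\Theta$ (Lemma~\ref{lem:lattice}).
A matrix that is badly approximable with constant $\gamma$ is regular at all scales.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $T,K,b,\kappa,\gamma$, and they may change from line to line.
``Large'' means larger than such a constant.

\subsection{The estimation error for typical factor spaces}

The first proposition provides a statistic that measures the deviation of a location from a candidate factor space.
On that space its bias is smaller than any exponential in $n$, whatever the loadings are.

\begin{prop}\label{prop:upper}
Let $0<\epsilon\le1/2$ and $p=D(K+1)+1$.
There are $\beta\ge1$, $c_\epsilon>0$ and $n_\epsilon$, depending also on $\epsilon$, with the following property.
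If $n\ge n_\epsilon$, $n^{1/3}\le\omega\le c_\epsilon n$ and $\vt\in\Theta(\omega)$, there is an $\R^D$-valued statistic $F_\vt$ of $n$ draws such that
\[
|E_\psi F_\vt-v|\le\epsilon|v|+\exp(-cn\omega^{D/K}\log n),
\qquad
\|F_\vt\|_p\le\frac{C}{\beta\omega}\exp\Big(\frac{C\beta^2\omega^2}{n}\Big)
\]
whenever $\psi=\mu+H\lambda+(0,v)$ with $\lambda\in\cX$ and $|v|\le c_\epsilon/\omega$.
The constants $c$ and $C$ do not depend on $\epsilon$.
\end{prop}

The second proposition shows that this trade-off between bias and variance cannot be improved, apart from constants.

\begin{prop}\label{prop:lower}
Let $n$ be large, $\sqrt n\le\omega\le n$ and $\vt\in\Theta(\omega)$.
Let $\tilde\vt\in\Theta$ satisfy
\[
t:=|\tilde\vt-\vt|\le\exp(-Cn\omega^{D/K}\log n).
\]
Then there is a distribution $G$ with density between $g_0/2$ and $3g_0/2$ such that
\[
D_{KL}(f_{\tilde\vt,G_0}\,\|\,f_{\vt,G})\le Cnt^2\exp(-c\omega^2/n).
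\]
If $\omega=n$, then $G$ can be chosen so that $f_{\tilde\vt,G_0}=f_{\vt,G}$.
\end{prop}

To state the main result, define
\[
\xi=\min\left\{\left(\frac{\log M}{n^{(N+K)/(2K)}\log n}\right)^{2K/(N-K)},\ n\right\}.
\]

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, there are constants $c,C$ for which the following holds with
\[
r^+=\frac{e^{C\xi}}{\sqrt{Mn}}+\exp(-cn^{N/K}\log n),
\qquad
r^-=\frac{c\,e^{c\xi}}{\sqrt{Mn}}+\exp(-Cn^{N/K}\log n).
\]
For all large $M$ and $n$, there is a set $\Theta_{M,n}$, which is an intersection of three sets $\Theta(\omega)$ and hence has relative volume at least $1-3^{N+1}\gamma^K$, such that:
\begin{enumerate}
\item[(i)] There is an estimator $\hat\vt$ that satisfies, for every $\alpha>0$ and all $M\ge C_\alpha$,
\[
\sup_{\vt\in\Theta_{M,n},\ G\in\cG}P\big(|\hat\vt-\vt|>C_\alpha r^+\big)\le\alpha ,
\]
where $C_\alpha$ does not depend on $M$ or $n$.
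\item[(ii)] For every $\vt\in\Theta_{M,n}$ and every $\tilde\vt\in\Theta$ with $|\tilde\vt-\vt|\le r^-$, there are $G,\tilde G\in\cG$ for which the distributions of the entire data set under $(\vt,G)$ and $(\tilde\vt,\tilde G)$ are within total variation distance $1/4$.
\end{enumerate}
\end{thm}

The lower bound holds at every point of $\Theta_{M,n}$ and in every direction.
It is therefore not caused by a few unfavorable parameters.

\begin{cor}\label{cor}
Let $M,n\to\infty$, let $n_*$ and $n_{**}$ be as in Eq~\eqref{eq:thresholds}, and consider rates in probability that hold uniformly over $\Theta_{M,n}\times\cG$.
\begin{enumerate}
\item[(i)] The rate $(Mn)^{-1/2}$ is attainable if $\liminf n/n_*>0$, and is not attainable if $n/n_*\to0$.
\item[(ii)] The rate $M^{-1/2+o(1)}$ is attainable if $n\ge Cn_{**}$. No rate $M^{-\alpha}$ with $\alpha>0$ is attainable if $n/n_{**}\to0$.
\end{enumerate}
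\end{cor}

\noindent{\it Remark:}
The number of factors is not identified either.
Let $n$ be large and $\vt\in\Theta(n)$, and generate $\psi=\mu+H\lambda+(0,v)$ with $\lambda\sim G_0$ and any random $v$ satisfying $|v|\le\exp(-Cn^{N/K}\log n)$.
This model may have $N$ factors.
The proof of Proposition~\ref{prop:lower} shows that its counts have exactly the distribution of a model with $K$ factors.

\subsection{Asymptotic normality above the threshold}

Above the first threshold, small counts do not even cost a constant factor.
Put
\[
\Omega(\lambda)=(-B,I_D)\,\cI(\mu+H\lambda)^{-1}(-B,I_D)^\top,
\qquad
V=\int(1,\lambda)(1,\lambda)^\top\otimes\Omega(\lambda)^{-1}\,dG(\lambda).
\]
The minimum of $x^\top\cI x$ over $x\in(0,v)+H\R^K$ equals $v^\top\Omega^{-1}v$.
Thus $V$ is the profile information: the information about $\vt$ in one draw after the score for the loadings has been projected out.
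It is the usual benchmark in theories where $n$ grows polynomially with $M$ \citep{li,hahn}.

\begin{thm}\label{thm:normal}
Let $M,n\to\infty$ along a sequence with $n/n_*\to\infty$.
There are scales $\omega_{M,n}$ and estimators $\hat\vt$ such that
\[
\sqrt{Mn}\;V^{1/2}\vect(\hat\vt-\vt)\longrightarrow N(0,I_{D(K+1)})
\]
in the bounded Lipschitz metric, uniformly over $\vt\in\Theta(\sqrt n)\cap\Theta(\omega_{M,n})$ and $G\in\cG$.
\end{thm}

\subsection{The exceptional factor spaces}

The hard parameters in the next result are close to, but different from, a rational factor space.

\begin{prop}\label{prop:worst}
Let $n$ be large.
\begin{enumerate}
\item[(i)] There is an estimator $\check\vt$ such that, for all $\vt\in\Theta$, $G\in\cG$ and $t\ge1$,
\[
P\big(|\check\vt-\vt|>t(Mn)^{-1/2}+Ce^{-cn}\big)\le C/t^2+C/M .
\]
\item[(ii)] For every integer $d\ge1$, there are $\vt,\tilde\vt\in\Theta$ and $G,\tilde G\in\cG$ with $|\tilde\vt-\vt|\ge M^{-1/(2d)}e^{-C_dn}$ whose data distributions are within total variation distance $1/4$. Here $C_d$ does not depend on $M$ or $n$.
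\end{enumerate}
\end{prop}

Over the whole of $\Theta$, therefore, $n\ge C\log M$ gives the rate $(Mn)^{-1/2}$, whereas $n=o(\log M)$ allows no polynomial rate.
In particular, some exceptional set is necessary in Theorem~\ref{thm:main}.

\subsection{Posterior contraction with a nonparametric loading distribution}

The estimator in Theorem~\ref{thm:main} uses the arithmetic of $B$ explicitly.
A standard Bayesian model benefits from it automatically.
In Eq~\eqref{eq:model}, give $\vt$ a prior density on $\Theta$ that is bounded away from zero.
Independently, give $G$ a Dirichlet process prior with unit concentration and uniform base measure on $\cX$.

\begin{thm}\label{thm:bayes}
Let $n$ be large, $M\ge n$, $\vt\in\Theta_{M,n}$ and $G\in\cG$.
With probability at least $1-1/\log M$ under $(\vt,G)$, the posterior satisfies
\[
\Pi\Big(\tilde\vt:\ |\tilde\vt-\vt|>C\,(n^{N+1}\log M)^{1/2}\,r^+\ \Big|\ \text{data}\Big)\le\frac1M ,
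\]
where $C$ may also depend on the prior density.
\end{thm}

When $n$ is at most a power of $\log M$, which covers both thresholds, the additional factor is polylogarithmic in $M$.

\section{Discussion}
\label{sec:discussion}

Under Assumption~\ref{ass}, a typical factor space is not exactly identified from finitely many counts per location.
Yet a number of counts that grows more slowly than $\log M$ gives the same first-order accuracy as the large-count theory.
Theorem~\ref{thm:bayes} also suggests a role for the mixture models that \citet{awaya} use as competitors: a mixture placed on the loadings protects the estimate of the factors.

The upper bound in Theorem~\ref{thm:main} uses only the conditional independence of the locations given their loadings.
Its proof therefore applies to any fixed loadings whose empirical distribution belongs to $\cG$, including spatially patterned ones.
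The lower bounds concern independent loadings and do not rule out gains from known spatial smoothness.

Several questions remain.
We have kept $N$ and $K$ fixed, excluded zero probabilities, and made no attempt to optimize constants, so the thresholds are orders of growth and not numerical recommendations.
We also make no claim about the posterior under the multiplicative gamma and simultaneous autoregressive priors of \citet{awaya}.
It would be useful to know how many counts that posterior needs when its loading distribution is misspecified.

\begin{thebibliography}{99}
\bibitem[Andersen(1970)]{andersen} Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Stat. Soc. B} 32, 283--301.
\bibitem[Awaya et al.(2026)]{awaya} Awaya, N., Sasaki, K., Sugasawa, S. and Kobayashi, G. (2026). Tree-embedded Bayesian factor models for multidimensional categorical distributions. arXiv:2603.02502.
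\bibitem[Beyhum et al.(2026)]{beyhum} Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\bibitem[Boas(1954)]{boas} Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\bibitem[Bonhomme(2012)]{bonhomme12} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\bibitem[Bonhomme et al.(2024)]{bjw} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.
\bibitem[Cassels(1959)]{cassels} Cassels, J. W. S. (1959). \emph{An Introduction to the Geometry of Numbers}. Springer.
\bibitem[Chamberlain(2010)]{chamberlain} Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.
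\bibitem[Chen et al.(2020)]{chen} Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. \emph{J. Amer. Statist. Assoc.} 115, 1756--1770.
\bibitem[Chernozhukov et al.(2013)]{chernozhukov} Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.
\bibitem[Coman and Poletsky(2010)]{coman} Coman, D. and Poletsky, E. A. (2010). Polynomial estimates, exponential curves and Diophantine approximation. \emph{Math. Res. Lett.} 17, 1125--1136.
\bibitem[Dhaene and Weidner(2023)]{dhaene} Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\bibitem[Ghosal et al.(2000)]{ghosal} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
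\bibitem[Grassberger(2003)]{grassberger} Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.
\bibitem[Hahn and Newey(2004)]{hahn} Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.
\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Huang and Gu(2026)]{huang} Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
\bibitem[Ivanov and Totik(1990)]{ivanov} Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. \emph{Constr. Approx.} 6, 1--20.
\bibitem[Jetter et al.(1999)]{jetter} Jetter, K., St\"ockler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.} 68, 733--747.
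\bibitem[Kadyrov and Lawrence(2016)]{kadyrov} Kadyrov, S. and Lawrence, M. (2016). Bernstein--Walsh inequalities in higher dimensions over exponential curves. \emph{Constr. Approx.} 44, 327--338.
\bibitem[Kiefer and Wolfowitz(1956)]{kiefer} Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.
\bibitem[Li et al.(2003)]{li} Li, H., Lindsay, B. G. and Waterman, R. P. (2003). Efficiency of projected score methods in rectangular array asymptotics. \emph{J. R. Stat. Soc. B} 65, 191--208.
\bibitem[Matei and Meyer(2010)]{matei} Matei, B. and Meyer, Y. (2010). Simple quasicrystals are sets of stable sampling. \emph{Complex Var. Elliptic Equ.} 55, 947--964.
\bibitem[Neyman and Scott(1948)]{neyman} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
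\bibitem[Sethuraman(1994)]{sethuraman} Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4, 639--650.
\bibitem[Wang et al.(2021)]{wang} Wang, Z., Mao, J. and Ma, L. (2021). Microbiome compositional analysis with logistic-tree normal models. arXiv:2106.15051.
\end{thebibliography}

\appendix

\section{Proofs of the theoretical results}
\label{app}

\subsection{Preliminaries}

We write $s=\omega^{D/K}$ and $\sinc t=(\sin t)/t$.
All log-odds vectors below lie in a fixed compact set.
Hence there is $p_0>0$ such that $P(A)\ge p_0$ and $p_0\le\theta(A)\le1-p_0$ at every internal node.

\begin{lem}\label{lem:lattice}
(i) The complement of $\Theta(\omega)$ has relative volume at most $3^N\gamma^K$.
(ii) Let $\Gamma=N\gamma^{1-N}$.
If $B$ is regular at scale $\omega$, then for every $(x,w)\in\R^K\times\R^D$ there is $m\in\Z^N$ with $|u(m)-x|\le\Gamma/s$ and $|m''-w|\le\Gamma\omega$.
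\end{lem}

\begin{proof}
(i) Vectors with $m''=0$ always satisfy Eq~\eqref{eq:regular}.
Let $B$ be uniformly distributed and fix $m''\ne0$.
The $K$ coordinates of $B^\top m''$ are independent.
Each is a mixture of uniform distributions on intervals of length at least $2$, so it lies within $\gamma/s$ of an integer with probability at most $3\gamma/s$.
A union bound over $m''$ gives $(3\omega)^D(3\gamma/s)^K=3^N\gamma^K$.

(ii) The lattice $\{(s\,u(m),m''/\omega):m\in\Z^N\}$ has determinant one and no nonzero vector of norm less than $\gamma$.
By Minkowski's second theorem \citep{cassels}, the product of its successive minima in the maximum norm is at most one.
It therefore contains $N$ linearly independent vectors of norm at most $\gamma^{1-N}$.
Rounding coordinates with respect to these vectors shows that every point is within $\Gamma$ of the lattice.
\end{proof}

Let $\Bin_k(\psi)$ be the distribution of $N$ independent binomial counts with $k$ trials and success probabilities $\theta(A)$.

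\begin{lem}\label{lem:binomial}
(i) From $X\sim\Bin_n(\psi)$ one can simulate $n$ draws from $\mathcal E_T^{-1}(\psi)$ without knowing $\psi$.
(ii) Let $n$ be large and $k=\lfloor p_0n/(2N)\rfloor$.
From $n$ draws one can compute an indicator $\iota$ and a vector $X$ such that $P(\iota=0)\le Ce^{-cn}$ and, given $\iota=1$, $X\sim\Bin_k(\psi)$.
\end{lem}

\begin{proof}
(i) Arrange the successes at each node in random order, which gives independent Bernoulli sequences of length $n$.
Send $n$ items down the tree, each using the next unused Bernoulli variable at every node it visits.

(ii) Assign a separate batch of $\lfloor n/N\rfloor$ draws to each node $A$.
Let $\iota=1$ if, for every $A$, at least $k$ draws of its batch fall in $A$.
In that case let $X(A)$ count how many of the first $k$ such draws fall in $A_l$.
Given which draws fall in $A$, they go to $A_l$ independently with probability $\theta(A)$.
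Hoeffding's inequality bounds $P(\iota=0)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{lem}\label{lem:weights}
Let $L\ge1$ and $R\ge2$, and let $J\ge C_LR\log R$ be an integer, where $C_L$ is sufficiently large.
Let $U\subset\R^K$ be locally finite, with every point of $\R^K$ within $R/(40KJ)$ of $U$.
Then there are real weights $w_u$, $u\in U\cap[-R,R]^K$, such that
\[
\sum_u w_uq(u)=q(0)\quad\text{for all polynomials $q$ of degree at most $J$},
\qquad
\sum_u|w_u|e^{L|u|}\le2\cdot4^K .
\]
\end{lem}

\begin{proof}
Let $q$ have degree at most $2J$ in each variable.
Put $R_0=R/5$ and $\Phi(u)=q(u)\prod_j\sinc^{4J}(u_j/R_0)$.
A univariate polynomial of degree $2J$ bounded by one on $[-R_0,R_0]$ is bounded by $(2|t|/R_0)^{2J}$ outside this interval, by comparison with the Chebyshev polynomial.
Also $\sinc^2\ge1/2$ on $[-1,1]$.
Hence, with the other coordinates fixed, $|\Phi|$ at $|u_j|\ge4R_0$ is at most $(4R_0/|u_j|)^{2J}$ times its maximum over $|u_j|\le R_0$.
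It follows that $|\Phi|$ attains its supremum in $[-4R_0,4R_0]^K$.

Bernstein's inequality states that an entire function of exponential type $\sigma$ that is bounded by one on $\R$ has derivative bounded by $\sigma$ there \citep{boas}.
Since $\Phi$ has type at most $20J/R$ in each variable, the point of $U$ nearest to the maximizer has $|\Phi|\ge\frac12\sup|\Phi|$.
This point lies in $[-R,R]^K$, so
\[
|q(0)|\le\sup|\Phi|\le2\max_{U\cap[-R,R]^K}|q| .
\]
By the Hahn--Banach theorem, there are weights $\tilde w_u$ with $\sum|\tilde w_u|\le2$ and $\sum\tilde w_uq(u)=q(0)$ for all such $q$.

To obtain the decay, let $\varphi(t)=\prod_{l=1}^{\lceil LR\rceil}\sinc(eLt/l)$.
Each factor with $l\le L|t|$ has modulus at most $1/e$, so $|\varphi(t)|\le e^{1-L|t|}$ for $|t|\le R$.
Moreover, $\varphi$ is the characteristic function of a variable bounded by $\sigma=eL(1+\log\lceil LR\rceil)$.
If $J\ge e^2\sigma R$, its Taylor polynomial $\varphi_J$ of degree $J$ satisfies
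\[
|\varphi_J-\varphi|\le\frac{(\sigma R)^{J+1}}{(J+1)!}\le e^{-LR}\quad\text{on }[-R,R].
\]
Thus $\varphi_J(0)=1$ and $|\varphi_J(t)|\le4e^{-L|t|}$ on $[-R,R]$.
The weights $w_u=\tilde w_u\prod_j\varphi_J(u_j)$ have both required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $k,\iota,X$ be as in Lemma~\ref{lem:binomial}(ii).
Put $R=p_0k/8$ and $J=\lfloor Rs/(40K\Gamma)\rfloor$.
The constant $L\ge Kb$ is fixed in Step 3 and does not depend on $\epsilon$ or $\beta$.

\emph{Step 1: an exponential sum that is almost constant on the factor space.}
Fix $j\le D$, let $e_j$ be the $j$th unit vector of $\R^D$, and let $\beta\ge\Gamma$.
By Lemma~\ref{lem:lattice}(ii), every point of $\R^K$ is within $\Gamma/s$ of
\[
U=\{u(m):m\in\Z^N,\ |m''-\beta\omega e_j|\le\Gamma\omega\}.
\]
Since $s\ge n^{D/(3K)}$, Lemma~\ref{lem:weights} applies for large $n$.
Choose one $m$ for each point of $U\cap[-R,R]^K$, and write $w_m$ for its weight.
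Expanding $u\mapsto e^{u\cdot\lambda}$ to degree $J$ gives, for $\lambda\in\cX$,
\[
\Big|\sum_mw_me^{u(m)\cdot\lambda}-1\Big|
\le\sum_m|w_m|e^{Kb|u(m)|}\Big(\frac{eKbR}{J+1}\Big)^{J+1}
\le C\Big(\frac Cs\Big)^{J+1}
\le e^{-cns\log n}=:\delta .
\]
For $\psi=\mu+H\lambda+(0,v)$ we have $m\cdot(\psi-\mu)=u(m)\cdot\lambda+m''\cdot v$.
If $\beta\omega|v|\le1$, it follows that
\[
\sum_mw_me^{m\cdot(\psi-\mu)}=e^{\beta\omega v_j}\{1+O(\delta+\omega|v|)\},
\]
with constants independent of $\beta$.
Consequently,
\[
Q_j(\psi):=\frac1{\beta\omega}\Big\{\sum_mw_me^{m\cdot(\psi-\mu)}-1\Big\}
=v_j+O\big(\beta\omega|v|^2+|v|/\beta+\delta\big).
\]
Taking $\beta$ large and then $c_\epsilon$ small gives $|Q_j(\psi)-v_j|\le\epsilon|v|/2+C\delta$.
Every $m$ in the sum satisfies $|m|\le|u(m)|+C\beta\omega$.
Since $\omega\le c_\epsilon n$, we may also arrange that $|m|\le p_0k/4$.

\emph{Step 2: estimating each exponential.}
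Let $\mathcal D=[p_0k/2,(1-p_0/2)k]^N$ and
\[
\varrho_m(x)=1\{x-m\in\mathcal D\}\prod_A\binom{k}{x(A)-m(A)}\Big/\binom{k}{x(A)} .
\]
For $|m|\le p_0k/4$, a shift of the summation index shows that, under $\Bin_k(\psi)$,
\[
E\varrho_m(X)=e^{m\cdot\psi}P(X\in\mathcal D).
\]
The last factor is the same for all $m$, so the truncation preserves the cancellation in Step 1.
Define the $j$th coordinate of $F_\vt$ as
\[
\frac{\iota}{\beta\omega}\Big\{\sum_mw_me^{-m\cdot\mu}\varrho_m(X)-\varrho_0(X)\Big\}.
\]
Its mean is $P(\iota=1,X\in\mathcal D)\,Q_j(\psi)$, and this probability is $1-O(e^{-cn})$.
This proves the bound on the mean for $n\ge n_\epsilon$.

\emph{Step 3: moments.}
We have $\log\{\binom k{y-1}/\binom ky\}=\logit\{y/(k+1)\}$, and the logit is Lipschitz on compact subintervals of $(0,1)$.
Multiplying $|m(A)|$ such ratios or their inverses at each node gives
\[
\varrho_m(x)\le e^{m\cdot\psi}\exp\Big\{\frac Ck\sum_A|m(A)|\big(|x(A)-k\theta(A)|+|m(A)|\big)\Big\}.
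\]
Since $E\exp(t|X(A)-k\theta(A)|)\le2e^{kt^2/8}$, we obtain $\|\varrho_m\|_p\le Ce^{m\cdot\psi}e^{C_1|m|^2/n}$, where $C_1$ does not depend on $L$ or $\beta$.
Next, $e^{m\cdot(\psi-\mu)}\le Ce^{Kb|u(m)|}$.
Because $|u(m)|\le R\le n$, we also have $|m|^2/n\le2|u(m)|+C\beta^2\omega^2/n$.
With $L=Kb+2C_1$, the triangle inequality and Lemma~\ref{lem:weights} give the bound on $\|F_\vt\|_p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

The next lemma allows a signed density of real loadings to imitate a complex loading.

\begin{lem}\label{lem:continuation}
Let $R\ge1$ and $S\ge2$.
There is a continuous kernel $\cK(z,x)$, defined for $z\in\mathbb C^K$ with $|z|\le S$ and $x\in[-1,1]^K$, such that $|\cK|\le\exp(CRS\log S)$ and
\[
\Big|\Phi(z)-\int_{[-1,1]^K}\cK(z,x)\Phi(x)\,dx\Big|\le e^{-RS}
\]
for every entire function $\Phi$ that satisfies $|\Phi(w)|\le e^{R|w|}$ on $\mathbb C^K$.
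\end{lem}

\begin{proof}
Let $J=\lceil C_2RS\rceil$, let $\mathsf P_l$ be the Legendre polynomials, and put
\[
\cK(z,x)=\sum_{l_1+\dots+l_K\le J}\ \prod_j(l_j+\tfrac12)\,\mathsf P_{l_j}(z_j)\,\mathsf P_{l_j}(x_j).
\]
This kernel reproduces polynomials of total degree at most $J$.
We have $|\mathsf P_l(x_j)|\le1$, and Laplace's integral formula gives $|\mathsf P_l(z_j)|\le(3S)^l$.
Hence $|\cK|\le(C_3S)^J$, with $C_3$ depending only on $K$.

By Cauchy's estimate, the homogeneous part of $\Phi$ of degree $l$ is at most $(eR|z|/l)^l$ in modulus.
If $C_2\ge2e$, the Taylor remainder after degree $J$ is therefore at most $(eR|z|/J)^J$ for $|z|\le S$.
The error in the lemma is thus at most $(eRS/J)^J+2^K(C_3S)^J(eR/J)^J$.
This is below $e^{-RS}$ when $C_2$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:binomial}(i) and data processing, we may assume that a location yields $Y\sim\Bin_n(\psi)$.
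Under $\vt$, write $\theta_\lambda$ for the vector of success probabilities, and put $Z(\lambda)=\prod_A(1+e^{\psi(A)})^n$.
For a bounded function $\chi$ on $[-1,1]^K$, define
\[
f[\chi](y)=e^{y\cdot\mu}\prod_A\binom n{y(A)}\int e^{u(y)\cdot\lambda}\,\frac{\chi(\lambda)}{Z(\lambda)}\,d\lambda .
\]
This is the distribution of $Y$ when $\chi$ is the loading density, and in general $\sum_yf[\chi](y)=\int\chi$.
Let $f_0=f[g_0]$, and let $E_0$ denote expectation under $(\vt,G_0)$.
Write the distribution of $Y$ under $(\tilde\vt,G_0)$ as $f_0(1+\rho)$.

\emph{Step 1: the size of $\rho$.}
Given $\lambda$, the log-likelihood ratio of $\tilde\vt$ to $\vt$ is $O(t|y-n\theta_\lambda|+nt^2)$, which is bounded because $t\le1/n$.
Averaging the likelihood ratio over $\lambda$ given $Y=y$ yields
\[
|\rho(y)|\le CtW(y),\qquad W(y)=1+E_0\big(|Y-n\theta_\lambda|\ \big|\ Y=y\big).
\]
The inequalities of Jensen and Hoeffding give $E_0\exp(cW^2/n)\le C$.
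If $\omega<n$, let $\cY=\{y:W(y)\le c_1\omega\}$ for a small constant $c_1$.
If $\omega=n$, let $\cY$ be the whole sample space.
In both cases,
\begin{equation}\label{eq:tail}
\max_{\cY}|\rho|\le Ct\omega,\qquad E_0\big(W^2\,1\{Y\notin\cY\}\big)\le Cn\,e^{-c\omega^2/n}.
\end{equation}

\emph{Step 2: the points $u(y)$, $y\in\cY$, are $\gamma/s$-separated.}
For $\omega=n$, this is Eq~\eqref{eq:regular}.
Otherwise, suppose that distinct $y,\tilde y\in\cY$ have $|u(y)-u(\tilde y)|<\gamma/s\le1$.
By the definition of $\cY$, there are $\lambda,\tilde\lambda$ with $|y-n\theta_\lambda|\le c_1\omega$ and $|\tilde y-n\theta_{\tilde\lambda}|\le c_1\omega$.
The map $\lambda\mapsto H^\top\theta_\lambda$ has Jacobian $H^\top\diag\{\theta(A)(1-\theta(A))\}H\ge cI_K$.
Hence $n|\lambda-\tilde\lambda|\le C(1+c_1\omega)$, and so $|y-\tilde y|\le C(1+c_1\omega)$.
This is at most $\omega$ for small $c_1$ and large $n$, which contradicts Eq~\eqref{eq:regular} for $m=y-\tilde y$.

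\emph{Step 3: interpolation.}
Let $\varphi(x)=\prod_j\sinc^2(\beta_0sx_j)$.
Then $\varphi(x)=Ee^{\mathrm i\zeta\cdot x}$ for a random vector $\zeta$ with $|\zeta|\le2\beta_0s$.
Given $x$, partition $\R^K$ into half-open cubes of side $\gamma/s$, one of them centered at $x$.
Each cube contains at most one point $u(y)$ with $y\in\cY$.
Since $\sum_{l\ne0}(|l|-\frac12)^{-2}=\pi^2$,
\[
\sum_{y\in\cY}\varphi(x-u(y))\le\{1+\pi^2/(\beta_0\gamma)^2\}^K\le3/2
\]
for a large constant $\beta_0$.
The matrix $\{\varphi(u(y)-u(\tilde y))\}$ thus has unit diagonal and off-diagonal row sums at most $1/2$.
Consequently, for every real function $h$ on $\cY$ with $|h|\le1$, there are coefficients $|\alpha_y|\le2$ for which
\[
\Psi(x)=\sum_{y\in\cY}\alpha_y\varphi(x-u(y))
\]
satisfies $\Psi(u(y))=h(y)$ on $\cY$ and $|\Psi|\le3$ everywhere.

\emph{Step 4: realizing the interpolant through the loadings.}
Apply Lemma~\ref{lem:continuation} to $\Phi(z)=e^{u(y)\cdot z}$, with $R=K(1+Db)n$ and $S=1+2\beta_0s$.
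Put
\[
\chi_\zeta(x)=Z(x)\int\cK(\lambda+\mathrm i\zeta,x)\,\frac{g_0(\lambda)}{Z(\lambda)}\,d\lambda .
\]
Since $Z(x)/Z(\lambda)\le e^{Cn}$ and $e^{u(y)\cdot\lambda}\ge e^{-R}$, we have
\[
|\chi_\zeta|\le e^{Cns\log n},\qquad
\Big|\frac{f[\chi_\zeta](y)}{f_0(y)}-e^{\mathrm i\zeta\cdot u(y)}\Big|\le e^{-R(S-1)}\le e^{-n}\quad\text{for all }y .
\]
Define
\[
\chi_h=\operatorname{Re}\,E\Big\{\chi_\zeta\sum_{y\in\cY}\alpha_ye^{-\mathrm i\zeta\cdot u(y)}\Big\}.
\]
Then $|\chi_h|\le e^{Cns\log n}$.
For every $y$, the ratio $f[\chi_h](y)/f_0(y)$ differs from $\Psi(u(y))$ by at most $2(n+1)^Ne^{-n}\le1/2$.

The construction is linear in $h$.
Apply it to $\rho$, then to the error left on $\cY$, and so on; the error is halved at each step.
Summing the resulting series and using Eq~\eqref{eq:tail}, we obtain $\chi$ with
\[
\frac{f[\chi]}{f_0}=\rho\ \text{ on }\cY,\qquad
\Big|\frac{f[\chi]}{f_0}\Big|\le Ct\omega\ \text{ everywhere},\qquad
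|\chi|\le t\,e^{Cns\log n}.
\]

\emph{Step 5: conclusion.}
Let $g=(1-\int\chi)g_0+\chi$.
By the assumption on $t$, this is a probability density between $g_0/2$ and $3g_0/2$.
The function $\Delta=f[\chi]/f_0-\rho$ vanishes on $\cY$ and is at most $CtW$ in modulus elsewhere.
Because $E_0\rho=0$, we have $\int\chi=E_0\Delta$, and hence
\[
f[g]-f_0(1+\rho)=f_0(\Delta-E_0\Delta).
\]
Since $f[g]\ge f_0/2$, the $\chi^2$ divergence of $f_0(1+\rho)$ from $f[g]$ is at most $2E_0\Delta^2$.
It dominates the Kullback--Leibler divergence, so Eq~\eqref{eq:tail} gives the claimed bound.

If $\omega=n$, then $\Delta=0$ and the two distributions coincide.
This case uses only $E_0\rho=0$ and $|\rho|\le Ctn$, so it also proves the remark after Corollary~\ref{cor}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:worst}}
\label{app:worst}

\begin{proof}[Proof of (i)]
We replace logarithms by harmonic numbers $\mathsf h(j)=\sum_{l=1}^j1/l$, a device familiar from entropy estimation \citep{grassberger}.
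For a binomial count $X$ with $k$ trials and probability $\theta$, the identity $\mathsf h(j)=\int_0^1(1-x^j)/(1-x)\,dx$ gives
\[
E\,\mathsf h(X)=\mathsf h(k)+\log\theta+\sum_{j>k}(1-\theta)^j/j .
\]
With $k,\iota,X$ from Lemma~\ref{lem:binomial}(ii), define $\ell(A)=\iota\{\mathsf h(X(A))-\mathsf h(k-X(A))\}$.
Then $|E\ell-\psi|\le Ce^{-cn}$.
Outside an event of probability $Ce^{-cn}$, we have $X\in\mathcal D$ and $\ell(A)=\logit(X(A)/k)+O(1/k)$, and always $|\ell|\le1+\log k$.
Thus $\|\ell-\psi\|_p\le Cn^{-1/2}$.

At each location, compute $\ell$ from the first half of the draws.
Compute a second copy $\tilde\ell$ from the second half, and put $z=(1,\tilde\ell')$.
Let $\Sigma_G=\int(1,\lambda)(1,\lambda)^\top dG$; for $G\in\cG$ we have $\Sigma_G\ge c_0I_{K+1}$ with a constant $c_0>0$.
For a candidate $\tilde\vt\in\Theta$, let $S^0_{\tilde\vt}=\{\ell''-\tilde\vt(1,\ell')\}z^\top$.
The two halves are independent given $\lambda$.
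Hence, under $(\vt,G)$ with any $G$ on $\cX$,
\begin{equation}\label{eq:pilot}
E(1,\ell')z^\top=\Sigma_G+O(e^{-cn}),\qquad
ES^0_{\tilde\vt}=(\vt-\tilde\vt)\Sigma_G+O(e^{-cn}).
\end{equation}
Both statistics have bounded second moments, and $\|S^0_\vt\|_2\le Cn^{-1/2}$.
Define
\[
\check\vt=\Big(\sum_i\ell_i''z_i^\top\Big)\Big(\sum_i(1,\ell_i')z_i^\top\Big)^{-1},
\]
with $\check\vt=0$ if the inverse does not exist.
Then $\check\vt-\vt$ is the average of $S^0_\vt$ times the inverse of the average of $(1,\ell')z^\top$.
Chebyshev's inequality for these two averages proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Here constants may depend on $d$.
Consider
\[
\Phi(x)=\sum_{y=0}^n\sum_{j<d}c_{yj}x^je^{yx},\qquad\max|c_{yj}|=1 .
\]
Evaluate $\Phi$ at $\mathrm i(\phi+2\pi l)$ for $l=0,\dots,d-1$ and $\phi\in[0,2\pi]$.
Inverting a Vandermonde matrix recovers the functions $\sum_yc_{yj}e^{\mathrm iy\phi}$, whose Fourier coefficients are the $c_{yj}$.
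Hence $\sup_{|z|\le2\pi d}|\Phi(z)|\ge c$.
On the other hand, $|\Phi(z)|\le d(n+1)e^{(n+d)|z|}$.
Lemma~\ref{lem:continuation} in one variable, with $S=2\pi d$ and $R$ a large multiple of $n$, now gives $\int_{-1}^1|\Phi|\ge e^{-Cn}$.
By the Hahn--Banach theorem, any real numbers $b_{yj}$ can therefore be written as
\begin{equation}\label{eq:moments}
b_{yj}=\int_{-1}^1x^je^{yx}\chi(x)\,dx\qquad\text{with}\qquad|\chi|\le e^{Cn}\max|b_{yj}| .
\end{equation}

By Lemma~\ref{lem:binomial}(i), we may again work with $\Bin_n(\psi)$.
Let $a=0$, and let the only nonzero entry of $B$ be $B_{11}=\epsilon\le1/n$.
The alternative has $\tilde\epsilon=(1+\tau)\epsilon$ in its place, with $0<\tau\le1$.
Under both hypotheses, let the last $K-1$ loadings be uniform and independent of the first.
Only the counts $(y,w)$ at nodes $1$ and $K+1$ then distinguish the hypotheses.
If the first loading has density $g$, their distribution is
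\[
\binom ny\binom nw\int_{-1}^1e^{yx+\epsilon wx}\frac{g(x)}{Z_\epsilon(x)}\,dx,
\qquad Z_\epsilon(x)=(1+e^x)^n(1+e^{\epsilon x})^n .
\]
Under the alternative take the density $1/2$, and put $\tilde\nu=1/(2Z_{\tilde\epsilon})\ge e^{-Cn}$.
By Eq~\eqref{eq:moments}, there is $\nu$ with $|\nu-\tilde\nu|\le\tau e^{Cn}$ and
\[
\int x^je^{yx}\nu(x)\,dx=(1+\tau)^j\int x^je^{yx}\tilde\nu(x)\,dx\qquad(0\le y\le n,\ j<d).
\]
Choose $\tau=e^{-C'n}$ so small that $\nu/\tilde\nu$ and $Z_\epsilon/Z_{\tilde\epsilon}$ lie in $[0.9,1.1]$, and set $g=\nu Z_\epsilon$.

Expand $e^{\epsilon wx}$ and $e^{\tilde\epsilon wx}$ to degree $d-1$.
The polynomial terms contribute equally under the two hypotheses, so the ratio of the two mass functions is $1+O((n\epsilon)^d)$ uniformly in $(y,w)$.
In particular $\int g=1+O((n\epsilon)^d)$, and the same bound on the ratio holds after normalizing $g$.
Take $\epsilon=cM^{-1/(2d)}/n$ with $c$ small.
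Then the normalized density is at least $1/4$, and the Kullback--Leibler divergence for $M$ locations is at most $1/8$.
Pinsker's inequality and $|\tilde\vt-\vt|=\tau\epsilon$ complete the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\sqrt n\le\omega\le c_2n$.
For $\tilde\vt\in\Theta(\omega)$, compute $F_{\tilde\vt}$ from the first half of the draws, with a small constant $\epsilon$.
Compute $z$ from the second half as in Section~\ref{app:worst}, and put $S_{\tilde\vt}=F_{\tilde\vt}z^\top$.
Under $(\vt,G)$, the deviation from the candidate factor space is $v=(\vt-\tilde\vt)(1,\lambda)$.
Write $\delta=\exp(-cn\omega^{D/K}\log n)$.
For $|\tilde\vt-\vt|\le c_3/\omega$, Proposition~\ref{prop:upper} gives
\[
ES_{\tilde\vt}=(\vt-\tilde\vt)\Sigma_G+O\{(\epsilon+e^{-cn})|\vt-\tilde\vt|+\delta\}.
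\]
If $\epsilon$ is small enough, then for every $G$ on $\cX$ with $\Sigma_G\ge(c_0/2)I_{K+1}$,
\begin{equation}\label{eq:signal}
c|\vt-\tilde\vt|-C\delta\le|ES_{\tilde\vt}|\le C|\vt-\tilde\vt|+C\delta,
\qquad
\|S_{\tilde\vt}\|_p\le\frac{C}{\omega}e^{C\omega^2/n}.
\end{equation}
Only the candidate $\tilde\vt$ needs to be regular here.

Let $\omega$ be the smallest value in $[\sqrt n,c_2n]$ with $\delta\le1/M$, and let $\omega=c_2n$ if there is none.
This is the first of the three scales that define $\Theta_{M,n}$.
If $\omega>\sqrt n$, then $\log M\ge cn\omega^{D/K}\log n$.
Hence in all cases $\omega^2/n\le C(1+\xi)$, and either $\omega=\sqrt n$ or $\log M\ge n^{1+c}$.
Since also $\delta\le n^{-2}$,
\[
r:=\frac{e^{C\omega^2/n}}{\omega\sqrt M}+\delta
\quad\text{satisfies}\quad r\le Cr^+\quad\text{and}\quad r\le\frac{c_3}{4\omega}
\]
for large $M$ and $n$.
By Proposition~\ref{prop:worst}(i), $|\check\vt-\vt|\le c_3/(4\omega)$ with probability at least $1-C(\log M)/M$.

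Take a maximal $r$-separated subset of $\Theta(\omega)$, which we call the grid, and let $\bar S_{\tilde\vt}$ be the average of $S_{\tilde\vt}$ over locations.
Define $\hat\vt$ as a minimizer of $|\bar S_{\tilde\vt}|$ over grid points within $c_3/(2\omega)$ of $\check\vt$, and put $\hat\vt=0$ if there are none.
On the event above, the search includes a point $\vt_*$ within $r$ of $\vt$, and all searched points are within $c_3/\omega$ of $\vt$.

For such points, Eq~\eqref{eq:signal} and the Marcinkiewicz--Zygmund inequality give $\|\bar S_{\tilde\vt}-ES_{\tilde\vt}\|_p\le Cr$.
Let $t$ be large.
Then $|\bar S_{\vt_*}|\le\sqrt t\,r$ except with probability $C/t$.
For $j\ge0$, at most $C(2^jt)^{p-1}$ grid points lie at distance between $2^jtr$ and $2^{j+1}tr$ from $\vt$.
Each of them that is within $c_3/\omega$ of $\vt$ has $|\bar S_{\tilde\vt}|>\sqrt t\,r$ except with probability $C(2^jt)^{-p}$.
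Summing over $j$ yields
\[
P(|\hat\vt-\vt|>tr)\le C/t+C(\log M)/M,
\]
which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $C_4$ be the constant in the condition on $t$ in Proposition~\ref{prop:lower}.
Define $\omega_*$ by $C_4n\omega_*^{D/K}\log n=\frac14\log M$.
The two remaining scales are $n$ and the point of $[\sqrt n,n]$ nearest to $\omega_*$.

The distance $t=|\tilde\vt-\vt|$ is at most twice one of the two terms of $r^-$.
For the second term, Proposition~\ref{prop:lower} with $\omega=n$ gives identical distributions, provided that the constant $C$ in $r^-$ is large.
Suppose therefore that $t\le2ce^{c\xi}(Mn)^{-1/2}$.

If $\omega_*<\sqrt n$, then $\xi$ is bounded.
We take $G=\tilde G=G_0$, for which convexity bounds the Kullback--Leibler divergence of the data by $CMnt^2$.

If $\omega_*\ge\sqrt n$, put $\omega=\min(\omega_*,n)$.
Then $\omega^2/n\ge c'\xi$ and $\log M\ge4n$.
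For $c\le1/2$ it follows that
\[
t\le e^nM^{-1/2}\le M^{-1/4}\le\exp(-C_4n\omega^{D/K}\log n).
\]
Proposition~\ref{prop:lower} bounds the divergence of the data by $CMnt^2e^{-c''\xi}$.

In both cases, the divergence is at most $1/8$ when the constant $c$ in $r^-$ is small.
Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The ratio $\log M/(n^{(N+K)/(2K)}\log n)$ is bounded if $\liminf n/n_*>0$, and it diverges if $n/n_*\to0$.
In the first case $r^+=O((Mn)^{-1/2})$, because $N/K>(N+K)/(2K)$.
In the second case $\xi\to\infty$, so $\sqrt{Mn}\,r^-\to\infty$.

Next, $\xi=o(\log M)$ always holds, since $\xi>1$ implies $\xi\le n\le(\log M)^{2K/(N+K)}$.
The second term of $r^+$ is at most $1/M$ when $n\ge Cn_{**}$.
The second term of $r^-$ is $M^{-o(1)}$ when $n/n_{**}\to0$.

For the impossibility statements, apply Theorem~\ref{thm:main}(ii) to two parameters that share $B$ and whose intercepts differ by $r^-$.
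Both belong to $\Theta_{M,n}$.
Under one of them, any estimator errs by at least $r^-/2$ with probability at least $3/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}

\begin{proof}
Fix $\epsilon\in(0,1/2]$; we let $\epsilon$ decrease at the end.
All bounds are uniform over the stated parameter set.
Constants in $O(\cdot)$ and $O_P(\cdot)$ do not depend on $\epsilon$, while $o(\cdot)$ terms refer to fixed $\epsilon$.
Put $n_0=\lfloor\epsilon n\rfloor$, $n_1=n-n_0$ and $\omega=\sqrt{n_0}/\beta$, with $\beta$ from Proposition~\ref{prop:upper}.

\emph{Step 1: a preliminary estimate.}
Apply the estimator of Section~\ref{app:main} to $\lfloor\epsilon M\rfloor$ locations.
Since $n/n_*\to\infty$, we have $\log M=o(n^{(N+K)/(2K)}\log n)$, so its scale is eventually $\sqrt n$.
Round the result to the nearest point $\tilde\vt=(\tilde a,\tilde B)$ of a finite $(Mn)^{-1}$-net of $\Theta(\omega)$.
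Then
\[
\sqrt{Mn}\,|\tilde\vt-\vt|=O_P(\epsilon^{-1/2}).
\]
We condition on $\tilde\vt$ and use only the remaining locations.
With probability tending to one, every deviation $v_i=(\vt-\tilde\vt)(1,\lambda_i)$ has norm at most $h=n^{-1/2}M^{-1/4}$.

\emph{Step 2: symmetrization.}
Let $F$ be the statistic $F_{\tilde\vt}$ for $n_0$ draws.
Proposition~\ref{prop:upper} gives
\[
\|F\|_2\le Cn_0^{-1/2},\qquad|E_\psi F-v|\le\epsilon|v|+\delta,\qquad\delta=o((Mn)^{-1}).
\]
Differentiating the likelihood twice and applying the Cauchy--Schwarz inequality bounds the second derivatives of $E_\psi F$ by $Cn_0\|F\|_2\le C\sqrt n$.
Take difference quotients with step $h$ in the coordinates $(\lambda,v)$, directed into $\cX$.
They show that, for $|v|\le h$,
\[
\nabla_\psi E_\psi F=(-\tilde B,I_D)+O(\epsilon+\delta/h+\sqrt n\,h)=(-B,I_D)+O(\epsilon)+o(1).
\]

At location $i$, let $U_i$ be the average of $F$ over all ordered selections of $n_0$ of the first $n_1$ draws.
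Given $\lambda_i$, consider the orthogonal decomposition of this $U$-statistic \citep{hoeffding}.
The variance of its component of order $j$ is $\binom{n_0}j/\binom{n_1}j\le(n_0/n_1)^j$ times that of the corresponding component of the symmetrized kernel.
The components of order at least two therefore have total variance $O(\epsilon/n)$.

The scores for $\psi$ span all centered functions of one draw.
Hence the linear component is $(\nabla_\psi E_\psi F)\,\cI(\psi_i)^{-1}\bar s_i$, where $\bar s_i$ is the average score of the $n_1$ draws.
We conclude that
\begin{equation}\label{eq:linear}
U_i=v_i+O(\epsilon|v_i|+\delta)+(-B,I_D)\,\cI(\psi_i)^{-1}\bar s_i+R_i ,
\end{equation}
where $E(R_i\mid\lambda_i)=0$ and $E(|R_i|^2\mid\lambda_i)\le\{C\epsilon+o(1)\}/n$.
The third term has conditional mean zero, conditional covariance $\Omega(\lambda_i)/n_1$, and fourth moment $O(n^{-2})$.

\emph{Step 3: a one-step update.}
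Compute the statistic $\ell$ of Section~\ref{app:worst} from the last $n_0$ draws.
Clip it to a fixed cube containing all possible $\psi$, and call the result $\hat\psi_i$.
Put
\[
\hat\Omega_i=(-\tilde B,I_D)\,\cI(\hat\psi_i)^{-1}(-\tilde B,I_D)^\top,
\qquad
\Xi_i=(1,\hat\psi_i')\otimes\hat\Omega_i^{-1}.
\]
The matrices $\Xi_i$ are bounded, are independent of $U_i$ given $\lambda_i$, and differ from $(1,\lambda_i)\otimes\Omega(\lambda_i)^{-1}$ by $o(1)$ in mean square.
Let $\hat V$ be the average of $(1,\hat\psi_i')(1,\hat\psi_i')^\top\otimes\hat\Omega_i^{-1}$.
Then $\hat V=V+o_P(1)$, and the eigenvalues of $V$ lie in $[c,C]$.
With a bar denoting the average over the remaining locations, define
\[
\vect\hat\vt=\vect\tilde\vt+\hat V^{-1}\,\overline{\Xi U},
\]
and put $\hat\vt=\tilde\vt$ if $\hat V$ is singular.

We have $\overline{\Xi v}=\{V+o_P(1)\}\vect(\vt-\tilde\vt)$.
By Lyapunov's central limit theorem, the third term of Eq~\eqref{eq:linear} contributes to $\sqrt{Mn}\,V^{1/2}\vect(\hat\vt-\vt)$ a term that converges to $N(0,(1-\epsilon)^{-2}I)$.
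All other terms together contribute $O_P(\sqrt\epsilon)+o_P(1)$.
The limit superior of the uniform bounded Lipschitz distance from $N(0,I)$ thus tends to zero with $\epsilon$.
Letting $\epsilon\to0$ sufficiently slowly along the sequence defines the required estimators and scales.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}

\begin{proof}
We first use a prior mass argument in the manner of \citet{ghosal}.
The counts take at most $\nu=(n+1)^N$ values.
By Carath\'eodory's theorem, $f=f_{\vt,G}$ is also produced by a loading distribution with $\nu$ atoms $x_l\in\cX$ and weights $w_l\ge0$.
Represent a prior draw $\tilde G$ by stick-breaking \citep{sethuraman}.
Consider the event that $|\tilde\vt-\vt|\le(Mn)^{-1}$ and that, for every $l\le\nu$, the $l$th atom is within $(Mn)^{-1}$ of $x_l$ and the $l$th weight lies in
\[
[(1-1/M)w_l,\ (1-1/M)w_l+1/(M\nu)].
\]
With unit concentration, the first $\nu$ weights have joint density at least one on the set of nonnegative vectors with sum at most one.
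Since $n\le M$, the event has prior probability at least $M^{-C\nu}$.
On it, $\tilde f=f_{\tilde\vt,\tilde G}\ge e^{-C/M}f$ pointwise.
The likelihood ratio integrated against the prior is therefore at least $M^{-C\nu}$.

Let $\hat f$ be the empirical distribution of the count vectors.
The likelihood ratio of $\tilde f$ to $f$ equals
\[
\exp\{MD_{KL}(\hat f\,\|\,f)-MD_{KL}(\hat f\,\|\,\tilde f)\}.
\]
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $E\,D_{KL}(\hat f\,\|\,f)\le\nu/M$.
Hence $D_{KL}(\hat f\,\|\,f)\le\eta^2:=\nu(\log M)/M$ with probability at least $1-1/\log M$.
The Hellinger distance $d_H(f,\tilde f)=\{\sum(\sqrt f-\sqrt{\tilde f})^2\}^{1/2}$ satisfies $d_H^2\le D_{KL}$.
Thus, if $d_H(f,\tilde f)>C_5\eta$, the likelihood ratio is at most $M^{\nu-(C_5-1)^2\nu}$.
For large $C_5$, these $\tilde f$ have posterior probability at most $1/M$.

It remains to bound $|\tilde\vt-\vt|$ when $d_H(f,\tilde f)\le C_5\eta$.
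The radius in the theorem is at least a large multiple of $\eta e^{C\xi}+r^+$.
Since $\Theta$ is bounded, we may assume that $\eta$ is below a small constant.
By the Cauchy--Schwarz inequality, the means of any statistic under the two models differ by at most $d_H$ times the sum of its two $L^2$ norms.
Applied to the two statistics in Eq~\eqref{eq:pilot}, this gives first $\Sigma_{\tilde G}\ge(c_0/2)I_{K+1}$ and then
\[
|\tilde\vt-\vt|\le C(\eta+e^{-cn}).
\]
This suffices if $\eta\ge c/n$.

If $\eta<c/n$ with $c$ small, the last bound gives $|\tilde\vt-\vt|\le c_3/\omega$, where $\omega$ is the scale in the proof of Theorem~\ref{thm:main}(i).
Apply Eq~\eqref{eq:signal} to the statistic $S_\vt$, with the true parameter as the candidate.
Its mean has norm at most $C\delta$ under $(\vt,G)$ and at least $c|\tilde\vt-\vt|-C\delta$ under $(\tilde\vt,\tilde G)$.
Therefore
\[
|\tilde\vt-\vt|\le C\big(\eta\,e^{C\omega^2/n}+\delta\big)\le C\big(\eta\,e^{C\xi}+r^+\big),
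\]
which completes the proof.
\end{proof}

\end{document}
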